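# Stable matchings and odd set inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fractional stable matching can be carried out as a lottery over matchings exactly when it also satisfies Edmonds' odd set inequalities. The stability system has half-integral extreme points, and Edmonds' system has integral ones. We ask which polytopes the two systems define together. Up to affine isomorphism, the answer is every rational polytope, even if no agent has more than three acceptable partners. We also find the bound that replaces half-integrality: with $n$ agents and preference lists of length at most $\Delta$, where $3\le\Delta\le n$, the largest possible denominator of an extreme point is $\Delta^{\Theta(n)}$.

## 1. Introduction

In a stable matching problem the vertices of a graph rank their neighbors, and one looks for a matching that no two neighbors would both abandon for each other. Gale and Shapley [10] proved that such a matching exists when the graph is bipartite, and that it may fail to exist otherwise. Irving [13] showed how to decide existence in polynomial time. Chin and Michelen [5] recently proved that a large complete graph with uniformly random preferences typically has no stable matching.

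Vande Vate [20] and Rothblum [18] described the stable matchings of a bipartite graph by linear inequalities. Abeledo and Rothblum [1] studied the same inequalities on arbitrary graphs. They proved that the solutions, called fractional stable matchings, form a nonempty polytope with half-integral extreme points. Integrality of this polytope was characterized by Chen et al. [4]; see Xiao [21] for a hereditary version concerning kernels. Teo and Sethuraman [19] gave a stronger system which is feasible exactly when a stable matching exists. Other notions of fractional stability are studied by Chen, Roy and Sorge [3].

In a bipartite graph, the coordinates of a fractional matching are the probabilities with which pairs form in some lottery over matchings. In general this interpretation requires the odd set inequalities of Edmonds [7]. We call a fractional stable matching that satisfies them a *stable lottery*. These vectors appear in two examples of [1], which show that they can have a fractional extreme point and that they can exist when no stable matching does. The points exhibited in both examples are half-integral. This suggests asking how much of the structure found in [1] survives when the odd set inequalities are imposed. We know of no published answer. We show that stable lotteries can have the affine structure of any rational polytope, and we determine how far from half-integral they can be.

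Universality theorems of this kind are known for three-way transportation polytopes (De Loera and Onn [6]) and for local marginal polytopes (Průša and Werner [17]). Like those papers and the earlier one of Itai [14], we break linear equations into elementary additions. The use of potential blocking pairs to express conditions on two variables goes back to the work of Feder [9] relating stable matchings to 2-satisfiability. Such conditions preserve half-integrality. Our main task is to make the odd sets carry out the arithmetic while keeping all the other odd set inequalities redundant.

Section 2 collects the results that we use. Section 3 presents three small problems and two ways of modifying a problem. In Section 4 we realize every rational polytope on a graph of maximum degree three, whose size is linear in the binary length of the defining system. We also show that it is NP-complete to decide whether a half-integral stable lottery exists. In Section 5 we allow long preference lists and realize any $m$ homogeneous inequalities with coefficients $0,\pm1$ on a simplex with $d$ vertices, using only $O(m+d)$ agents. In Section 6 we prove that, with $n$ agents and lists of length at most $\Delta$, every extreme point has a common denominator at most $2(2\Delta)^{n/2}$. For $3\le\Delta\le n$ this is best possible up to the constant in the exponent, even among problems with a unique stable lottery.

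## 2. Preliminaries and background

Graphs are finite and simple. Let $G=(V,E)$ be a graph. For $S\subseteq V$, let $E[S]$ be the set of edges with both ends in $S$, and let $\delta(S)$ be the set of edges with exactly one end in $S$. For $x\in R^E$ and $F\subseteq E$ we write $x(F)=\sum_{e\in F}x_e$.

A *stable matching problem* $(G;P)$ specifies for each vertex $v$ a list $P(v)$ of its neighbors in strictly decreasing order of preference. We also regard $P(v)$ as a list of the edges at $v$. For $v\in e$, let $x^+(v,e)$ and $x^-(v,e)$ be the total weight of the edges that $v$ ranks above and below $e$, respectively. The *fractional stable matching polytope* $FSM(G;P)$ is defined by

$$x\ge0,\qquad x(\delta(v))\le1\quad\text{for each }v\in V,\tag{1}$$

$$x^+(u,e)+x^+(v,e)+x_e\ge1\quad\text{for each }e=\{u,v\}\in E.\tag{2}$$

Its integral points are the incidence vectors of the stable matchings. The convex hull of the incidence vectors of all matchings is denoted by $M(G)$.

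**Theorem 2.1** (Edmonds [7]). *The polytope $M(G)$ is described by (1) and*

$$x(E[S])\le\tfrac12(|S|-1)\quad\text{for each }S\subseteq V\text{ with }|S|\text{ odd}.\tag{3}$$

If $x(\delta(v))=1$ for all $v$, then inequality (3) for $S$ is equivalent to

$$x(\delta(S))\ge1.\tag{4}$$

**Theorem 2.2** (Abeledo and Rothblum [1, Theorems 4.2 and 4.5]).

(a) *For each vertex $v$, the function $x(\delta(v))$ is identically $0$ or identically $1$ on $FSM(G;P)$.*

(b) *If $x_e>0$ for some $x\in FSM(G;P)$, then inequality (2) for $e$ is tight throughout $FSM(G;P)$.*

The next two results are needed only in Section 6. The first is the usual uncrossing theorem for perfect matchings. A family of sets is *laminar* if any two of its members are disjoint or nested.

**Theorem 2.3** (see [8] and [15, Chapter 9]). *Let $x\in M(G)$ be strictly positive, with $x(\delta(v))=1$ for all $v$. Let $\mathcal T$ be the family of odd sets for which (4) is tight, and let $\mathcal L$ be a maximal laminar subfamily of $\mathcal T$. Then the incidence vectors of the cuts $\delta(S)$, $S\in\mathcal L$, span those of the cuts $\delta(S)$, $S\in\mathcal T$.*

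**Theorem 2.4** (Alon and Vu [2]). *The largest absolute value of an entry in the inverse of an invertible $k\times k$ matrix of zeros and ones is $k^{(1/2+o(1))k}$.*

## 3. Stable lotteries and odd sets

We define the *stable lottery polytope* by

$$SL(G;P)=FSM(G;P)\cap M(G).$$

Thus a lottery is identified with its vector of pair probabilities. The matchings that it draws need not be stable. Condition (2) says that the probability that $u$ prefers $v$ to its outcome is at most the probability that $v$ prefers its outcome to $u$. For a disjoint union of problems, both $FSM$ and $SL$ are the products of the polytopes of the parts.

A *threshold* of a vertex $v$ is the linear function giving the weight of a fixed initial segment of $P(v)$. A problem is *saturated* if $x(\delta(v))=1$ for all $v$ and all $x\in FSM(G;P)$. It is *positive* if the system

$$x(\delta(v))=1\ \text{ for each }v\in V,\qquad x^+(u,e)=x^-(v,e)\ \text{ whenever }e=\{u,v\}\in E\tag{5}$$

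has a strictly positive solution.

**Lemma 3.1.** *If $(G;P)$ is positive, then $FSM(G;P)$ is the set of nonnegative solutions of (5). Further, for each threshold $\theta$, the function $1-\theta$ agrees on $FSM(G;P)$ with a threshold.*

**Proof.** Given the first group of equations in (5), the equation for $e$ says that (2) is tight, whichever end of $e$ is called $u$. So nonnegative solutions of (5) belong to $FSM(G;P)$. One of them is strictly positive, and Theorem 2.2 gives the converse.

If $\theta$ is the weight of the list of $u$ down to and including $e=\{u,v\}$, then $1-\theta=x^-(u,e)=x^+(v,e)$. For the empty segment, $1-\theta$ is the weight of the whole list. □

The equation in (5) is automatic for an edge that is first at one end and last at the other. For an edge in the middle of two lists of length three, it equates the first edge of either list with the last edge of the other. These are the only two cases in the following examples. In each example the displayed parametrization contains strictly positive vectors, so Lemma 3.1 applies.

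**Example 1.** Take the triangular prism with vertices $u_i,v_i$, $i=1,2,3$, indices being read modulo $3$, and let

$$P(u_i)=u_{i+1},v_i,u_{i-1},\qquad P(v_i)=v_{i-1},u_i,v_{i+1}.$$

By (5), the edges $u_iu_{i+1}$ and $v_iv_{i+1}$ have a common weight $t_i$, and $u_iv_i$ has weight $1-t_{i-1}-t_i$. Hence $FSM$ is given by $t\ge0$ and $t_i+t_j\le1$ for $i\ne j$. The odd set $\{u_1,u_2,u_3\}$ gives

$$t_1+t_2+t_3\le1.\tag{6}$$

The four extreme points of the simplex defined by $t\ge0$ and (6) are matchings, so this simplex is $SL$. Note that $t_i$ is a threshold of $u_i$.

**Example 2.** Take the pentagonal prism with the preference table

$$\begin{aligned}
P(u_0)&=u_1,v_0,u_4,&\qquad P(v_0)&=v_4,u_0,v_1,\\
P(u_1)&=v_1,u_2,u_0,&P(v_1)&=v_0,v_2,u_1,\\
P(u_2)&=u_3,u_1,v_2,&P(v_2)&=u_2,v_1,v_3,\\
P(u_3)&=v_3,u_4,u_2,&P(v_3)&=v_2,v_4,u_3,\\
P(u_4)&=u_0,u_3,v_4,&P(v_4)&=u_4,v_3,v_0.
\end{aligned}$$

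The solutions of (5) are as follows.

| Edges | Weight |
|---|---|
| $u_1v_1,\ u_2v_2$ | $\alpha$ |
| $u_3v_3,\ u_4v_4$ | $\beta$ |
| $u_0u_1,\ u_2u_3,\ u_4u_0,\ v_0v_1,\ v_2v_3,\ v_4v_0$ | $\gamma$ |
| $u_1u_2,\ v_1v_2$ | $1-\alpha-\gamma$ |
| $u_3u_4,\ v_3v_4$ | $1-\beta-\gamma$ |
| $u_0v_0$ | $1-2\gamma$ |

So $FSM$ is given by $0\le\gamma\le1/2$ and $0\le\alpha,\beta\le1-\gamma$, and it has eight extreme points. Inequality (4) for $\{u_0,\dots,u_4\}$ reads

$$\gamma\le\alpha+\beta.\tag{7}$$

It cuts off the extreme point $(\alpha,\beta,\gamma)=(0,0,1/2)$ and is tight at the three adjacent extreme points. What remains is therefore the convex hull of the other seven. The four with $\gamma=0$ are matchings. The points $(1/2,0,1/2)$ and $(0,1/2,1/2)$ put weight $1/2$ on a cycle of length ten, and $(1/2,1/2,1/2)$ puts weight $1/2$ on disjoint cycles of lengths six and four. Each of these is the average of two matchings.

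Hence $SL$ is obtained from $FSM$ by adding (7). The functions $\gamma$, $1-\alpha$ and $1-\beta$ are thresholds of $u_0$, $u_2$ and $u_4$, respectively.

**Example 3.** This problem, like Example 2 of [1], has a stable lottery on a hexagon and no stable matching. Let

$$\begin{aligned}
P(u_0)&=u_1,u_2,&\qquad P(v_0)&=v_2,v_1,\\
P(u_1)&=v_1,u_2,u_0,&P(v_1)&=v_0,v_2,u_1,\\
P(u_2)&=u_0,u_1,v_2,&P(v_2)&=u_2,v_1,v_0.
\end{aligned}$$

By (5), the four edges at $u_0$ and $v_0$ have weight $1/2$, the edges $u_1v_1$ and $u_2v_2$ have a common weight $\eta$, and the other two edges have weight $1/2-\eta$. Thus $FSM$ is the segment $0\le\eta\le1/2$. Inequality (4) for $\{u_0,u_1,u_2\}$ forces $\eta=1/2$. That point puts weight $1/2$ on a hexagon, so it is the unique stable lottery. The function $1-\eta$ is a threshold of $u_2$.

We next show how to connect problems. Let $\theta$ and $\theta'$ be thresholds of distinct nonadjacent vertices $u$ and $v$. To *add the link* $\theta+\theta'\ge1$ is to add the edge $\{u,v\}$ and insert it in the two lists just after the segments that define $\theta$ and $\theta'$. Links inserted at the same place in a list are ordered arbitrarily.

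**Lemma 3.2.** *Let $(G';P')$ be obtained from a saturated problem $(G;P)$ by adding links on distinct pairs of vertices. Suppose that some point of $FSM(G;P)$ satisfies all the link inequalities strictly. Then $FSM(G';P')$ consists of the points of $FSM(G;P)$ that satisfy the link inequalities, extended by zeros. The same holds for $SL$.*

**Proof.** For a vector that vanishes on the new edges, the constraints (1) and (2) of $(G';P')$ are those of $(G;P)$ together with the link inequalities. The given point therefore extends to a point of $FSM(G';P')$ at which (2) is slack for every new edge. By Theorem 2.2(b), all points of $FSM(G';P')$ vanish on the new edges. Such a vector lies in $M(G')$ exactly when its restriction lies in $M(G)$. □

The point in the hypothesis need not be a stable lottery. We shall use this freedom to add links that are tight on all of $SL$.

The last lemma of this section adapts the familiar operation of splitting a vertex into a path.

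**Lemma 3.3.** *A vertex of degree $k>3$ can be replaced by $2k-5$ vertices of degree at most three, keeping the old edges and the other degrees, so that restriction to the old edges maps the new stable lottery polytope bijectively onto the old one. The inverse map is affine with integer coefficients, and saturation is preserved.*

**Proof.** Let $F$ consist of the first two edges of the vertex $v$. Replace $v$ by a path $v',w,v''$. The list of $v'$ is $F$ followed by $w$. The list of $w$ is $v',v''$. The list of $v''$ is $w$ followed by the other edges of $v$. The old edges keep their order.

Constraints (2) for the two new edges say that $x(\delta(v'))\ge1$ and $x(\delta(w))\ge1$. With (1), they give

$$x_{v'w}=1-x(F),\qquad x_{wv''}=x(F).\tag{8}$$

After this substitution, the remaining constraints (1) and (2) are equivalent to the old ones. Formulas (8) also give a bijection between the old matchings and the new matchings that cover $v'$ and $w$. A convex combination of new matchings that satisfies (8) can use only matchings of this kind. Hence (8) preserves membership in the matching polytope in both directions.

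The vertex $v''$ has degree $k-1$, and $k-3$ such steps prove the lemma. □

## 4. Stable lotteries and linear programming

An *addition system* has variables $y_1,\dots,y_N$, a distinguished variable $y_h$, and equations of the form

$$y_i+y_j=y_k,\qquad\text{where } i,j<k.$$

We allow $i=j$, and a variable may be the right-hand side of several equations. A *solution* is a vector $y\in[0,1/2]^N$ that satisfies the equations and has $y_h=1/2$.

**Lemma 4.1.** *Consider an addition system with $q$ equations in which every variable occurs. In $O(q)$ steps one can construct a saturated problem $(G;P)$, with $O(q)$ vertices and maximum degree three, and edges $e_1,\dots,e_N$ such that $x\mapsto(x_{e_1},\dots,x_{e_N})$ maps $SL(G;P)$ bijectively onto the set of solutions. The inverse map is affine with integer coefficients.*

**Proof.** For each variable $y_i$ take a cycle of length four in which every vertex prefers its successor to its predecessor. Its fractional stable matchings have alternating weights $y_i$ and $1-y_i$, with $0\le y_i\le1$, and all of them are stable lotteries. Both $y_i$ and $1-y_i$ are thresholds. Let $e_i$ be an edge of weight $y_i$.

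For each equation $y_i+y_j=y_k$ take a copy of Example 1 and a copy of Example 2, and add the links

$$t_1\ge y_i,\quad t_2\ge y_j,\quad t_3\ge1-y_k,\qquad\alpha\le y_i,\quad\beta\le y_j,\quad\gamma\ge y_k.\tag{9}$$

Take also one copy of Example 3 and add the link $\eta\le y_h$. Each of these inequalities says that two thresholds have sum at least one. No vertex of the copies receives more than one link, so the links join distinct pairs.

To apply Lemma 3.2, choose any values $0<y_1<\dots<y_N<1/2$. Put $\eta=0$, and for each equation put

$$t=(y_i+\varepsilon,\ y_j+\varepsilon,\ 1-y_k+\varepsilon),\qquad(\alpha,\beta,\gamma)=(0,0,1/2).$$

Since $y_i,y_j<y_k<1/2$, the pairwise sums of $t_1,t_2,t_3$ are less than one for small $\varepsilon>0$. We thus have a fractional stable matching of the disjoint union at which all links are strict.

The stable lotteries of the linked problem are therefore the stable lotteries of the disjoint union that satisfy the links. For any of them, (6), (7) and (9) give

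$$y_i+y_j+1-y_k\le t_1+t_2+t_3\le1,\qquad y_k\le\gamma\le\alpha+\beta\le y_i+y_j.$$

So equality holds throughout. Hence $y_i+y_j=y_k\le1/2$, and

$$t=(y_i,y_j,1-y_k),\qquad(\alpha,\beta,\gamma)=(y_i,y_j,y_k).\tag{10}$$

Every variable occurs in an equation, so $y\in[0,1/2]^N$. As $y_h\ge\eta=1/2$, the vector $y$ is a solution, and it determines the lottery.

Conversely, if $y$ is a solution, then (10) and $\eta=y_h$ define stable lotteries of all the copies and satisfy all the links. Writing $y_h$ for the constant $1/2$ in Example 3, we see that every weight is an affine function of $y$ with integer coefficients. The graph has $O(q)$ edges, and Lemma 3.3 completes the proof. □

After a translation and the introduction of slack variables, every rational polytope has the form in the next theorem.

**Theorem 4.2.** *Let $Q=\{z\in R^d:Bz=b,\ z\ge0\}$ be bounded, possibly empty, where $B$ and $b$ are integral and $B$ has no zero row or column. Let $\ell$ be the total number of binary digits of the nonzero entries of $B$ and $b$. In $O(\ell)$ steps one can construct a problem $(G;P)$, with $O(\ell)$ vertices and maximum degree three, and edges $e_1,\dots,e_d$ such that*

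$$x\mapsto2^{2\ell+2}(x_{e_1},\dots,x_{e_d})$$

*maps $SL(G;P)$ bijectively onto $Q$.*

**Proof.** If a row of $(B,b)$ has $\ell_i$ digits, then the absolute values of its entries sum to less than $2^{\ell_i}$. Thus every subdeterminant of $(B,b)$ has absolute value at most $2^\ell$. By Cramer's rule the extreme points of $Q$, and hence all its points, have coordinates at most $2^\ell$.

We construct an addition system. Start with the distinguished variable $h_0$ and the *halving chain*

$$h_{i+1}+h_{i+1}=h_i,\qquad i=0,\dots,2\ell.$$

In any solution the last variable, which we call $\omega$, equals $2^{-2\ell-2}$.

Introduce variables $y_1,\dots,y_d$. In each equation of $By=\omega b$, move the negative terms to the opposite side and add $\omega$ to both sides. Each side is now a nonempty sum of positive integer multiples of variables. Compute the multiples by doubling and adding according to their binary expansions, and then compute the two sums, using a new variable for every operation. If the results are $s$ and $s'$, introduce one more variable $s''$ and the equations $s+\omega=s''$ and $s'+\omega=s''$.

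There are $O(\ell)$ equations, and every variable occurs. List first $y_1,\dots,y_d$, then $h_{2\ell+1},\dots,h_0$, and then the other variables in order of creation. In this order we have an addition system.

Any solution has $(y_1,\dots,y_d)/\omega\in Q$ and is determined by this point. Conversely, let $z\in Q$, put $y_j=\omega z_j$, and carry out the computations. The computed values are nonnegative and at most $\omega(2+2^{2\ell})\le1/2$, so we obtain a solution. Now apply Lemma 4.1. □

Neither short lists nor the absence of stable matchings is responsible for this behavior.

**Corollary 4.3.** *Let $Q$ be a nonempty rational polytope.*

(a) *$Q$ is affinely isomorphic to the stable lottery polytope of a problem on a complete graph.*

(b) *There is a problem of maximum degree three with a unique stable matching, whose stable lottery polytope is a pyramid with that matching as apex and a base affinely isomorphic to $Q$.*

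**Proof.** For (a), add all missing edges to the problem of Theorem 4.2, at the ends of the lists. Each is a link whose inequality reads $1+1\ge1$, and Lemma 3.2 applies.

For (b), omit the copy of Example 3 and its link. This only removes the requirement $h_0=1/2$. All the equations are homogeneous. Also, $h_0=0$ forces all variables to vanish, because $Q$ is nonempty and bounded. The stable lotteries therefore correspond to the vectors $\kappa y$, where $0\le\kappa\le1$ and $y$ is a solution of the original addition system. The lottery with $\kappa=0$ is integral, and every other one has the fractional coordinate $h_0=\kappa/2$. □

The inequalities (3) can be separated in polynomial time [16], so the ellipsoid method [12] decides in polynomial time whether a stable lottery exists. In the other direction, the construction of Theorem 4.2 reduces feasibility of $Bz=b$, $z\ge0$ to this question in a linear number of steps. Boundedness is not needed for that purpose, since a feasible system has an extreme point.

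A half-integral point of $M(G)$ is the average of two matchings, because its fractional edges form paths and even cycles. So a half-integral stable lottery is one that can be carried out by a single toss of a fair coin.

**Corollary 4.4.** *It is NP-complete to decide whether a problem of maximum degree three has a half-integral stable lottery.*

**Proof.** Two matchings serve as a certificate. For hardness we use one-in-three satisfiability without negations [11, problem LO4]. For each clause $\{i,j,k\}$ introduce a variable $s$ and the equations $y_i+y_j=s$ and $s+y_k=y_h$. The half-integral solutions correspond to the assignments with exactly one true variable in every clause, where $1/2$ stands for true. By Lemma 4.1 they also correspond to the half-integral stable lotteries. □

## 5. Stable lotteries and matrix games

Let $A=(a_{ij})$ be an $m\times d$ matrix with entries $0,\pm1$, where $m,d\ge1$, and let

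$$Q_A=\Big\{z\in R^d: z\ge0,\ \sum_jz_j=1,\ Az\ge0\Big\}.$$

If $A$ gives the payoffs to the column player of a game, then $Q_A$ is the set of mixed strategies that guarantee this player a nonnegative expectation. Theorem 4.2 spends several vertices on each nonzero entry of $A$. We now use only $O(m+d)$ vertices and store the entries in their preferences.

We first extend Lemma 4.1 so that an addition system can control the thresholds of another problem.

**Lemma 5.1.** *Let $(G_0;P_0)$ be positive, and let $\theta_1,\dots,\theta_p$ be thresholds that all lie in $(0,1/2)$ at some $x^0\in FSM(G_0;P_0)$. Consider an addition system with $q$ equations, and indices $i(1),\dots,i(p)$, such that every variable occurs in an equation or among the $y_{i(l)}$. By adding $O(p+q)$ vertices of degree at most three, one can obtain a problem whose stable lotteries correspond bijectively, by a coordinate projection, to the pairs $(x,y)$ such that*

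$$x\in SL(G_0;P_0),\qquad y\text{ is a solution},\qquad\theta_l(x)=y_{i(l)}\le1/4\ \text{ for each }l.$$

*The only new edges that meet $G_0$ are two for each $l$, attached to the component of $\theta_l$.*

**Proof.** For each $l$ add variables $y'_l,y''_l,s_l$ and the equations

$$y'_l+y'_l=s_l,\qquad y''_l+y''_l=s_l,\qquad y_{i(l)}+y_{i(l)}=s_l.$$

Their effect is that $y'_l=y''_l=y_{i(l)}\le1/4$. Carry out the construction of Lemma 4.1, including $(G_0;P_0)$ in the disjoint union and adding the further links $y'_l\le\theta_l$ and $\theta_l\le y''_l$. The second is a link by Lemma 3.1.

The strict point in the proof of Lemma 4.1 requires only values in $(0,1/2)$ for which each summand is smaller than the corresponding right-hand side. We can choose such values with $y'_l<\theta_l(x^0)<y''_l$, by taking every $s_l$ close to $1/2$. So Lemma 3.2 applies, and the rest of that proof is unchanged. We use Lemma 3.3 on the added vertices only. □

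Let $K$ be the least power of two with $K\ge4m+2$, and let $r=K+2m+d$. Put $T=Z_r\times\{1,2,3\}$, and call $\{f\}\times\{1,2,3\}$ the *fiber* $f$. We partition $T$ into the *row elements* $\rho_i=(i,3)$ for $i=1,\dots,m$, the set $T_2=Z_r\times\{2\}$, and the set $T_1$ of all other elements.

**Lemma 5.2.** *There are permutations $\pi_0,\pi_1,\dots,\pi_d$ of $T$, with $\pi_0$ the identity, such that for each $j\ge1$:*

(a) *$\pi_j$ maps each fiber $f$ onto the fiber $f+j$;*

(b) *for each $I\subseteq\{1,\dots,m\}$, exactly $K+\sum_{i\in I}a_{ij}$ elements of $T_1\cup\{\rho_i:i\in I\}$ are mapped outside this set by $\pi_j$;*

(c) *$\pi_j\pi_{j-1}^{-1}$ is a single cycle through all of $T$.*

**Proof.** Given $\pi_{j-1}$, we put $\pi_j(f,s)=(f+j,\phi_f(s))$, where the permutations $\phi_f$ of $\{1,2,3\}$ are to be chosen. This gives (a). Call $f$ *bound* if $f$ or $f+j$ lies in $\{1,\dots,m\}$, and *free* otherwise. At most $2m$ fibers are bound, so at least $K$ are free.

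The values $\phi_f(3)$ and $\phi_f^{-1}(3)$ can be prescribed independently in $\{1,2\}$. We can therefore choose $\phi_f$ for the bound fibers so that

$$\pi_j(\rho_i)\in\begin{cases}T_2&\text{if }a_{ij}\ge0,\\T_1&\text{if }a_{ij}=-1,\end{cases}\qquad
\pi_j^{-1}(\rho_i)\in\begin{cases}T_2&\text{if }a_{ij}=1,\\T_1&\text{if }a_{ij}\le0.\end{cases}$$

Adding $i$ to $I$ then changes the count in (b) by $a_{ij}$. It remains to obtain the count $K$ for $I=\emptyset$.

The bound fibers contribute some number $k\le4m$. Let $C$ be the set of the four permutations of $\{1,2,3\}$ that move $2$. A free fiber contributes one if $\phi_f\in C$, and zero otherwise. Select $K-k\ge2$ free fibers to receive members of $C$, and give the identity to the other free fibers. Then (b) holds, whichever members of $C$ are used.

The permutation $\pi_j\pi_{j-1}^{-1}$ maps each fiber onto the next. So (c) holds if its $r$th power acts on the fiber $0$ as a cycle of length three. This action is a product in which every $\phi_f$ occurs once. Fix all the factors except those of two selected fibers. The product then has the form $g_1\phi g_2\phi'g_3$, with $\phi,\phi'\in C$ still to be chosen. Fix a cycle $\sigma$ of length three. As $\phi'$ ranges over $C$, the equation $g_1\phi g_2\phi'g_3=\sigma$ gives four distinct values of $\phi$. Only two permutations lie outside $C$, so one of these values is in $C$. □

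We now define a problem $(G_A;P_A)$. Its bipartite part is a threefold cover of part of the familiar marriage problem with cyclically shifted lists. The vertices are $u_t$ and $w_t$ for $t\in T$, and two further vertices $p_1,p_2$. The edges include $p_1p_2$ and the matchings

$$M_j=\{u_tw_{\pi_j(t)}:t\in T\},\qquad j=0,\dots,d,$$

which are disjoint by Lemma 5.2(a). For $s=1,2$, list $T_s$ as $t_1,\dots,t_k$ in the order of the fibers $0,\dots,r-1$, and add the edges needed to form the odd cycle

$$C_s=p_s,\ u_{t_1},w_{t_1},\ u_{t_2},w_{t_2},\ \dots,\ u_{t_k},w_{t_k}.$$

Call the edges of $C_s$ outside $M_0$ *connecting edges*. If $w_tu_{t'}$ is a connecting edge, then the fiber of $t$ minus that of $t'$ is $0$ or $-1$. Since $d\le r-2$, this edge lies in none of $M_1,\dots,M_d$.

The preferences are as follows.

- The vertex $u_t$ ranks its edges in the order $M_d,\dots,M_1,M_0$, followed by its connecting edge, if any.
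- The vertex $w_t$ ranks first its connecting edge, if any, and then its edges in the order $M_0,M_1,\dots,M_d$.
- The vertex $p_s$ ranks first its successor on $C_s$, then $p_{3-s}$, and last its predecessor on $C_s$.

For $\lambda\in R^d$ and $\gamma\in R$, write $\Lambda=\sum_j\lambda_j$. Let $x(\lambda,\gamma)$ have weight $\lambda_j$ on each edge of $M_j$ for $j\ge1$, weight $\gamma$ on each connecting edge, and weight $1-2\gamma$ on $p_1p_2$. Its weight on $u_tw_t$ is $1-\Lambda$ if $t$ is a row element, and $1-\Lambda-\gamma$ otherwise.

**Lemma 5.3.** *The problem $(G_A;P_A)$ is positive, and its fractional stable matchings are the nonnegative vectors $x(\lambda,\gamma)$. Every stable lottery satisfies*

$$\gamma\le K\Lambda+\sum_{i\in I}(A\lambda)_i\quad\text{for each }I\subseteq\{1,\dots,m\}.\tag{11}$$

*Conversely, if $\lambda\ge0$, $\gamma\ge0$, $\Lambda+2\gamma\le1$ and (11) holds, then $x(\lambda,\gamma)$ is a stable lottery.*

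**Proof.** The vectors $x(\lambda,\gamma)$ satisfy (5), and they are strictly positive when the parameters are small and positive. So Lemma 3.1 applies.

Let $x$ be any solution of (5). Let $\mu_j(t)$ and $\nu_j(t)$ be the weights of $M_j\cup\dots\cup M_d$ at $u_t$ and $w_t$, respectively, with $\mu_{d+1}=\nu_{d+1}=0$. Equation (5) for the edge of $M_j$ at $u_t$ gives $\mu_{j+1}(t)=\nu_{j+1}(\pi_j(t))$. Adding the weight of that edge gives $\mu_j(t)=\nu_j(\pi_j(t))$. Hence

$$\nu_j(\pi_{j-1}(t))=\mu_j(t)=\nu_j(\pi_j(t))\qquad\text{for }j=1,\dots,d.$$

By Lemma 5.2(c), each of $\nu_1,\dots,\nu_d$ is constant. So for $j\ge1$ the edges of $M_j$ have a common weight $\lambda_j$.

Equation (5) for an edge of $M_0$ on $C_s$ also equates the two connecting edges next to it. Thus the connecting edges of $C_s$ have a common weight. By (5) for $p_1p_2$, this weight is the same for $s=1$ and $s=2$. The degree equations now give $x=x(\lambda,\gamma)$.

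Let $S_I$ be the odd set consisting of the vertices of $C_1$ and of $u_{\rho_i},w_{\rho_i}$ for $i\in I$. A permutation moves as many elements into a set as out of it. Lemma 5.2(b) therefore gives

$$x(\delta(S_I))=1-2\gamma+2\sum_j\lambda_j\Big(K+\sum_{i\in I}a_{ij}\Big).$$

So (11) is inequality (4) for the sets $S_I$.

For the converse, let $\mathbf e_j$ denote the $j$th unit vector, and consider the convex combination

$$x(\lambda,\gamma)=(1-\Lambda-2\gamma)\,x(0,0)+\sum_j\lambda_j\,x(\mathbf e_j,0)+2\gamma\,x(0,1/2).$$

The vectors $x(0,0)$ and $x(\mathbf e_j,0)$ are perfect matchings and satisfy (4) for every odd set. The vector $x(0,1/2)$ has weight $1/2$ on $C_1$ and $C_2$, weight one on the edges $u_{\rho_i}w_{\rho_i}$, and weight zero elsewhere. Its weight on any cut is an integer. It therefore violates (4) only for odd sets that are unions of components of its support. These are the sets $S_I$ and their complements, and for them (4) follows from (11). □

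**Theorem 5.4.** *For every $m\times d$ matrix $A$ with entries $0,\pm1$ there are a problem $(G;P)$ with $O(m+d)$ vertices, and edges $e_1,\dots,e_d$, such that $x\mapsto4K(x_{e_1},\dots,x_{e_d})$ maps $SL(G;P)$ bijectively onto $Q_A$.*

**Proof.** In $(G_A;P_A)$, the function $\gamma$ is a threshold of $p_1$, and $\Lambda$ is a threshold of each $u_t$. Both lie in $(0,1/2)$ when the parameters are small and positive. A halving chain of length $O(\log K)$ contains variables equal to $1/4$ and $1/(4K)$. Use Lemma 5.1 to impose

$$\gamma=\frac14,\qquad\Lambda=\frac1{4K}.\tag{12}$$

Then $\Lambda+2\gamma\le1$, and (11) becomes equivalent to $A\lambda\ge0$. The result follows from Lemma 5.3, with $e_j$ any edge of $M_j$. □

## 6. Extreme stable lotteries

We now bound the denominators of extreme points. The first lemma deforms a fractional stable matching by moving its thresholds. The mechanism is the one behind the median operation of [1, Section 5] and the rounding of Teo and Sethuraman [19].

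**Lemma 6.1.** *Let $x\in FSM(G;P)$. Let $f:[0,1]\to[0,1]$ be nondecreasing, with $f(0)=0$ and $f(1-s)=1-f(s)$ for all $s$. Then*

$$x^f_e=f\big(x^+(u,e)+x_e\big)-f\big(x^+(u,e)\big)$$

*does not depend on the choice of the end $u$ of $e$. Further, $x^f\in FSM(G;P)$, and $\theta(x^f)=f(\theta(x))$ for every threshold $\theta$.*

**Proof.** Let $e=\{u,v\}$, $a=x^+(u,e)$ and $b=x^+(v,e)$. If $x_e=0$, both ends give $x^f_e=0$. Otherwise $a+b+x_e=1$ by Theorem 2.2(b), and

$$f(b+x_e)-f(b)=f(1-a)-f(1-a-x_e)=f(a+x_e)-f(a).$$

The formula for thresholds follows by telescoping. Together with the monotonicity of $f$, it gives (1). Finally, $a+x_e\ge1-b$ implies $f(a+x_e)+f(b)\ge1$, which is (2) for $x^f$. □

**Theorem 6.2.** *Let $G$ have $n$ vertices and maximum degree at most $\Delta$, where $\Delta\ge2$. If $x$ is an extreme point of $SL(G;P)$, then its thresholds take at most $n/2$ distinct values in $(0,1/2)$, and $Dx$ is integral for some positive integer*

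$$D\le2(2\Delta)^{n/2}.$$

**Proof.** Let $\tau_1<\dots<\tau_p$ be the values of thresholds in $(0,1/2)$. By Theorem 2.2(b), every other threshold value is $0$, $1/2$, $1$ or some $1-\tau_i$. If $p=0$, then $x$ is half-integral. Assume that $p\ge1$.

For $s\in R^p$ near $\tau$, choose $f$ as in Lemma 6.1 with $f(\tau_i)=s_i$, and write $x[s]=x^f$. Each coordinate of $x[s]$ is a difference of two terms from

$$0,\quad1/2,\quad1,\quad s_i,\quad1-s_i.$$

The map $s\mapsto x[s]$ is affine, and $x[\tau]=x$. It is injective because each $s_i$ is the value of a fixed threshold. For $s$ near $\tau$, the vector $x[s]$ has the same support as $x$ and the same total weight at every vertex.

Let $H$ be the subgraph spanned by the support of $x$. By Theorem 2.2(a), we may apply Theorem 2.3 to $x$ on $H$. The resulting laminar family $\mathcal L$ contains all singletons. Let $\mathcal L'$ consist of its other members. Each member of $\mathcal L'$ is partitioned by its maximal proper subsets in $\mathcal L$, and by parity there are at least three of these. Hence $|\mathcal L'|\le n/2$.

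We claim that $s=\tau$ is the only solution of the affine equations

$$x[s](E[S])=\tfrac12(|S|-1),\qquad S\in\mathcal L'.\tag{13}$$

Otherwise the solutions contain a line through $\tau$. Along this line, by Theorem 2.3, every odd set inequality of $H$ that is tight at $x$ remains tight. The others remain valid near $\tau$. By Theorem 2.1 and Lemma 6.1, the point $x$ is then interior to a segment in $SL(G;P)$, a contradiction. In particular $p\le n/2$.

For $S\in\mathcal L'$, let $E_S$ be the set of edges for which $S$ is the smallest member of $\mathcal L$ containing both ends. These sets are disjoint. Subtract from each equation (13) the equations of the maximal members of $\mathcal L'$ properly contained in $S$. We obtain an equivalent system that prescribes an integer value for each $x[s](E_S)$. As an equation in $s$, this has a half-integral right-hand side and integer coefficients whose absolute values sum to at most $2|E_S|$.

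Choose $p$ independent equations, and let $D_0$ be the absolute value of their determinant. Bounding the determinant by the product of the absolute row sums, and using the inequality of the means, we get

$$D_0\le\Big(\frac{2|E|}{p}\Big)^p\le\Big(\frac{n\Delta}{p}\Big)^p\le(2\Delta)^{n/2}.$$

The last step holds because $(n\Delta/p)^p$ increases for $p\le n\Delta/e$, a range that includes $n/2$. By Cramer's rule $2D_0\tau$ is integral, and hence so is $2D_0x$. □

The construction of Section 5 shows that both the exponent $n$ and the dependence on $\Delta$ are needed.

**Theorem 6.3.** *There are constants $c>0$ and $n_0$ such that, whenever $n\ge n_0$ and $3\le\Delta\le n$, some problem with at most $n$ vertices and maximum degree at most $\Delta$ has exactly one stable lottery, and this lottery has a positive coordinate not exceeding $\Delta^{-cn}$.*

**Proof.** Lemma 4.1, applied to a halving chain of length $q$, gives a problem of maximum degree three with $O(q)$ vertices whose unique stable lottery has the coordinate $2^{-q-1}$. This proves the assertion when $\Delta$ is below any fixed constant. So we may assume that $\Delta$ is large.

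For large $k$, Theorem 2.4 provides a $k\times k$ matrix whose inverse has an entry of absolute value at least $k^{k/3}$. By permuting rows and columns and negating some columns, we obtain an invertible matrix $W$ with entries $0,\pm1$ such that $g=W^{-1}\mathbf e_1$ is nonnegative and its largest coordinate is $g_k=\Gamma\ge k^{k/3}$. Let $d=k+2$ and $m=2k$, and let $A\lambda\ge0$ express the equations

$$W(\lambda_2,\dots,\lambda_{d-1})^{\mathsf T}=\lambda_d\,\mathbf e_1.$$

The variable $\lambda_1$ does not occur in them. By Lemma 5.3, a stable lottery of $(G_A;P_A)$ satisfying (12) is determined by $\lambda_d$, and it has $\lambda_{d-1}=\Gamma\lambda_d$. The possible values of $\lambda_d$ are those with

$$0\le\lambda_d\Big(1+\sum_ig_i\Big)\le\frac1{4K}.\tag{14}$$

Both $\lambda_d$ and $\lambda_d+\lambda_{d-1}$ are thresholds of the vertices $u_t$.

Take $s$ disjoint copies of $(G_A;P_A)$, with parameters $\lambda^1,\dots,\lambda^s$. Use Lemma 5.1 to impose (12) on every copy, together with

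$$\lambda^1_d+\lambda^1_{d-1}=\frac1{4K^2},\qquad\lambda^{i+1}_d+\lambda^{i+1}_{d-1}=\lambda^i_d\quad\text{for }i=1,\dots,s-1.$$

The addition system consists of one halving chain of length $O(\log K)$ and $s-1$ further variables, each of which is equated with two thresholds. The conditions force

$$\lambda^i_d=\frac{(1+\Gamma)^{-i}}{4K^2}.$$

These values satisfy (14), since $1+\sum_ig_i\le k(1+\Gamma)$ and $k\le K$. All the thresholds involved are at most $1/4$. So there is exactly one stable lottery, and it has the positive coordinate $\lambda^s_d\le k^{-sk/3}$.

The problem has at most $c_1sk$ vertices, for an absolute constant $c_1\ge2$. The graph $G_A$ has maximum degree $d+2$, and at most four thresholds are used in each copy. So all degrees are at most $k+12$. Choose $k=\lfloor\Delta/c_1\rfloor$ and $s=\lfloor n/(c_1k)\rfloor\ge1$. For large $\Delta$ we have $k+12\le\Delta$, $k\ge\sqrt\Delta$ and $sk\ge n/(2c_1)$. Hence $\lambda^s_d\le\Delta^{-n/(12c_1)}$. □

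Theorems 6.2 and 6.3 show that the largest denominator of an extreme stable lottery is $\Delta^{\Theta(n)}$, uniformly for $3\le\Delta\le n$. We end with a consequence for the number of matchings that a lottery must draw from.

**Corollary 6.4.** *There is a constant $c>0$ such that, for all large $n$, some problem with at most $n$ vertices has a stable lottery, but none that is a convex combination of fewer than $cn$ matchings.*

**Proof.** Take the problem of Theorem 6.3 with $\Delta=n$, where we may assume that $c\le1$. Suppose that its stable lottery $x$ is a convex combination of $q\le n$ matchings.

Consider all probability distributions on these matchings whose mean satisfies (2). They form a nonempty polytope in $R^q$, defined by constraints with coefficients in $\{0,1,2\}$ and integer right-hand sides. By Hadamard's inequality, an extreme point of this polytope has a common denominator at most $(2\sqrt q)^q\le n^q$. Its mean is a stable lottery, so it equals $x$. Every positive coordinate of $x$ is therefore at least $n^{-q}$, and Theorem 6.3 gives $q\ge cn$. □
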